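# How Smoothness Limits the Convergence Speed of Iterations for the Channel Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Arimoto algorithm slows down to the $1/N$ order when the channel has a type II index, that is, an unused input symbol for which the Kuhn-Tucker condition holds with equality. We ask whether a better designed smooth iteration can avoid this. For channel matrices with positive entries and linearly independent rows, we show that the best speed is decided by the modulus of continuity of the derivative of the iteration map, taken jointly in the input distribution and the channel. Suppose that the map sends the simplex into itself, fixes the capacity achieving distribution, and has an $\alpha$-Hölder derivative. Then, at a channel with a type II index, every run that keeps the probability of that symbol positive has error at least $cN^{-1/\alpha}$ for infinitely many $N$. An explicit iteration attains this order, and we obtain matching bounds for every modulus of continuity. In particular, the order $1/N$ of the Arimoto algorithm is optimal among such maps of class $C^2$. We also give lower bounds for iterations with memory and, for almost every run converging near the solution, for iterations with auxiliary variables whose limits are Lipschitz in the channel.

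Keywords: channel capacity, Arimoto algorithm, convergence speed, type II index, modulus of continuity, lower bound.

## 1 Introduction

The Arimoto algorithm [2], [5] computes the capacity of a discrete memoryless channel by iterating a map $F$ of the simplex of input distributions. Nakagawa, Takei and Watabe [16] expanded $F$ about the capacity achieving distribution $\lambda^*$ and traced the slow convergence to type II indices. Each such index gives the Jacobian matrix an eigenvalue 1. For three inputs, they derived an error of the $1/N$ order.

In this paper we ask whether this slowness belongs to the map $F$ or to the channel. For one known channel the question is empty, because the constant map to $\lambda^*$ converges in one step. An algorithm, however, is one formula for many channels. We therefore consider all maps $G(\lambda,\Phi)$ that depend smoothly on the distribution $\lambda$ and on the channel matrix $\Phi$, and that fix $\lambda^*(\Phi)$. We place no restriction on how $G$ uses $\Phi$ or on the cost of evaluating it. Throughout, $\Phi$ has positive entries and linearly independent rows.

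Let the derivative of $G$ have modulus of continuity $\omega$. We show that the best speed at a channel with a type II index is given by the solution of
$$\varphi'=-\varphi\,\omega(\varphi),\qquad \varphi(0)=1. \tag{1}$$
If $G$ maps the simplex into itself, every run that does not delete the type II symbol satisfies $\|\lambda^N-\lambda^*\|\ge\varphi(KN)$ for infinitely many $N$ (Theorem 2). Conversely, an explicit map of the same class satisfies $\|\lambda^N-\lambda^*\|\le\varphi(cN)$ for all large $N$ (Theorem 6). In this sense we obtain the following orders.

| Regularity of $G$ | Best order at a channel with a type II index |
|---|---|
| $C^{1,1}$, $C^2$, $C^\infty$ or analytic | $1/N$, attained by the Arimoto algorithm |
| $C^{1,\alpha}$, $0<\alpha<1$ | $N^{-1/\alpha}$ |
| $C^1$ with $\omega(t)\asymp1/\log(1/t)$ | $\exp(-c\sqrt N)$ |
| Lipschitz only | exponential convergence is attained |

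Theorem 2 also allows finite memory, and any adaptive choice among uniformly smooth maps. Theorems 3 and 4 treat auxiliary variables and iterates outside the simplex. Theorem 5 shows that the slowing down extends to a set of nearby channels of positive measure.

The basic idea is that $\lambda^*(\Phi)$ has a corner at a channel with a type II index. A differentiable map can have such a family of fixed points only if it is neutral in the direction of the corner. The modulus $\omega$ limits how quickly it can depart from being neutral.

## 2 Related works

The analysis of [16] was continued for general input alphabets in [15] and [14], through a second order recurrence formula. Accelerated versions of the algorithm were given by Matz and Duhamel [11] and Yu [18]. Agmon, Benger, Ordentlich and Tishby [1] proved critical slowing down of the Arimoto-Blahut algorithm near the transitions of rate-distortion problems. They left open whether other locally convergent algorithms slow down as well. Theorem 5 answers the analogous question for smooth iterations for the capacity.

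A type II index is a failure of strict complementarity. It is known that smooth reformulations of complementarity problems are singular at such solutions [9], [8], and that such solutions slow down interior point methods [13]. Theorem 1 is in the same spirit. It applies to every iteration considered here and identifies the eigenvector.

Azizian, Iutzeler, Malick and Mertikopoulos [4] obtained power rates for Bregman proximal methods in terms of the growth of the regularizer. Their results concern particular methods, whereas our lower bounds concern all maps of a given regularity. Restricting how an iteration depends on its input in order to prove an impossibility result is an idea found in McMullen [12] and in Arjevani and Shamir [3]. To our knowledge, the law (1) and the lower bounds of Section 6 are new.

We borrow invariant cones from stable manifold theory [17], the Fischer-Burmeister function [7], and the standard passage from quadratic growth to a gradient inequality (see [10]).

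## 3 Channel matrix and channel capacity

Let $3\le m\le n$. We write $\mathcal P$ for the set of $m\times n$ channel matrices with positive entries and rank $m$. The rows of $\Phi\in\mathcal P$ are $P^1,\dots,P^m$, and $\Delta$ is the simplex of input distributions. Vectors are rows, and $\|\cdot\|$ is the Euclidean norm.

Let $I(\lambda)=\sum_i\lambda_iD(P^i\|\lambda\Phi)$ and $C=\max_\Delta I$. For every positive output distribution $Q$,
$$\sum_i\lambda_iD(P^i\|Q)=I(\lambda)+D(\lambda\Phi\|Q). \tag{2}$$
The Kuhn-Tucker condition [6] says that $\lambda^*\in\Delta$ achieves the capacity if and only if there is a constant $c$ with $D(P^i\|\lambda^*\Phi)\le c$ for all $i$, with equality when $\lambda_i^*>0$. In that case $c=C$. Put $Q^*=\lambda^*\Phi$. As in [16], an index $i$ has

- type I if $\lambda_i^*>0$,
- type II if $\lambda_i^*=0$ and $D(P^i\|Q^*)=C$,
- type III if $D(P^i\|Q^*)<C$.

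The corresponding sets are $\mathcal I_{\rm I},\mathcal I_{\rm II},\mathcal I_{\rm III}$, and $m_2=|\mathcal I_{\rm II}|$. Let $\sigma\in(0,1]$ be the smallest singular value of $\Phi$, and put $\kappa=2/\sigma^2$.

**Lemma 1.** *For $\lambda\in\Delta$,*
$$\kappa^{-1}\|\lambda-\lambda^*\|^2\le C-I(\lambda)\le\sum_i\lambda_i^*D(P^i\|\lambda\Phi)-I(\lambda). \tag{3}$$
*The maximizer $\lambda^*(\Phi)$ is unique and locally Lipschitz on $\mathcal P$.*

**Proof:** By (2) and the Kuhn-Tucker condition, $C-I(\lambda)\ge D(\lambda\Phi\|Q^*)$. Pinsker's inequality gives the left inequality, hence uniqueness. The right inequality is (2) for $\lambda^*$ and $Q=\lambda\Phi$.

The second derivative of $I$ in a tangent direction $\mu$ is $-\sum_j(\mu\Phi)_j^2/(\lambda\Phi)_j\le-\sigma^2\|\mu\|^2$. If $\lambda,\lambda'$ are optimal for $\Phi,\Phi'$, the two first order optimality conditions therefore give
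$$\sigma^2\|\lambda-\lambda'\|^2\le\big(\nabla I_\Phi(\lambda')-\nabla I_{\Phi'}(\lambda')\big)\cdot(\lambda-\lambda').$$
The gradient is smooth in $\Phi$, which proves the last claim. ∎

## 4 Smooth iterations for calculating channel capacity

### 4.1 Modulus of continuity

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)=1$ for $t\ge1$. Thus $\omega(ct)\ge c\,\omega(t)$ for $0\le c\le1$. Define
$$\Omega(r)=\int_r^1\frac{ds}{s\,\omega(s)},\qquad \Omega(0)=\infty .$$
The solution $\varphi$ of (1) is the inverse function of $\Omega$, and it decreases to 0. Two examples, with $\omega$ given on $(0,1]$, are
$$\omega(t)=t^\alpha:\ \ \varphi(t)=(1+\alpha t)^{-1/\alpha},\qquad\quad \omega(t)=\frac{2}{2+\log(1/t)}:\ \ \varphi(t)=e^{2-2\sqrt{1+t}}.$$

**Lemma 2.**

(a) $\sum_{l=1}^N\omega(\varphi(Kl))\le K^{-1}\log(1/\varphi(KN))$ *for $K>0$.*

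(b) *Let $r>0$. If $0\le r'\le r(1-c\,\omega(r))$, then $\Omega(r')\ge\Omega(r)+c$. If $r'\ge r(1-K\omega(r))$ and $K\omega(r)\le1/2$, then $\Omega(r')\le\Omega(r)+4K$.*

(c) *For $0<c\le1$ we have $c\,\varphi(t)\ge\varphi(2t/c)$ for large $t$. Also $t^{-1}\log\varphi(t)\to0$.*

**Proof:** By (1), $\int_0^t\omega(\varphi)=\log(1/\varphi(t))$, and the integrand decreases to 0. This gives (a) and the second claim of (c). For (b), the integrand of $\Omega$ is at least $1/(r\omega(r))$ on $(0,r]$ and at most $4/(r\omega(r))$ on $[r/2,r]$. A change of variable gives $\Omega(cr)\le\Omega(r)/c+\Omega(c)$ for $r\le1$, which proves the first claim of (c). ∎

### 4.2 Definition of an iteration

Fix $\Phi_0\in\mathcal P$ and an open neighborhood $\mathcal U\subset\mathcal P$ of $\Phi_0$. An *iteration* consists of an open set $W\subset\mathbb R^d$ of states, a $C^1$ map $G:W\times\mathcal U\to\mathbb R^d$, an affine map $\Pi:\mathbb R^d\to\mathbb R^m$, and a Lipschitz map $z^*:\mathcal U\to W$, such that
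$$G(z^*(\Phi),\Phi)=z^*(\Phi),\qquad \Pi z^*(\Phi)=\lambda^*(\Phi)\qquad(\Phi\in\mathcal U). \tag{4}$$
A *run* is a sequence $z^{N+1}=G(z^N,\Phi)$ in $W$. Its output is $\lambda^N=\Pi z^N$.

The iteration has *class $C^{1,\omega}$* if
$$\|DG(a)-DG(b)\|\le L\,\omega(\|a-b\|)$$
on some ball in $W\times\mathcal U$, of radius $r_0$, centered at $(z^*(\Phi_0),\Phi_0)$. We write $C^{1,\alpha}$ when $\omega(t)=\min(t^\alpha,1)$. Every iteration has class $C^{1,\omega}$ for some $\omega$, since a continuous function on a compact ball has a concave modulus of continuity.

The iteration has *simplex type with $p$ registers* if the following hold.

- The state space is the affine hull of $\Delta^p$, and $W\supset\Delta^p$.
- $G(\cdot,\Phi)$ maps $\Delta^p$ into itself, and runs start in $\Delta^p$.
- $z^*=(\lambda^*,\dots,\lambda^*)$, and $\Pi$ reads the first register.

A method that computes the next distribution from the last $p$ ones has this form.

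### 4.3 Arimoto algorithm

For a step size $\gamma$, put
$$F^\gamma_i(\lambda,\Phi)=\frac{\lambda_i\exp\big(\gamma D(P^i\|\lambda\Phi)\big)}{\sum_k\lambda_k\exp\big(\gamma D(P^k\|\lambda\Phi)\big)}. \tag{5}$$
This is an analytic iteration of simplex type with $p=1$. The Arimoto algorithm is $F=F^1$. Larger step sizes are used in [11] and in Algorithm I of [18].

Let $Z(\lambda)$ be the denominator of (5) for $\gamma=1$. Arimoto [2] proved that
$$I(\lambda)\le\log Z(\lambda)\le I(F(\lambda)), \tag{6}$$
and that the runs starting in the interior of $\Delta$ converge to $\lambda^*$.

## 5 Jacobian matrix at a channel with a type II index

In Sections 5 and 6, $\Phi_0\in\mathcal P$ has a type II index $i$. The symbols $P^k,\lambda^*,Q^*,z^*$ and the types refer to $\Phi_0$ unless a channel is indicated.

### 5.1 The corner of $\lambda^*(\Phi)$

On $\mathbb R^n$, use the inner product $\langle U,V\rangle=\sum_jU_jV_j/Q_j^*$. Let $\sum_{k\in\mathcal I_{\rm I}}b_kP^k$ be the orthogonal projection of $P^i$ onto the span of the type I rows. Define
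$$v=e_i-\sum_{k\in\mathcal I_{\rm I}}b_ke_k,\qquad \rho=\langle v\Phi_0,v\Phi_0\rangle,$$
where $e_k$ are the unit vectors of $\mathbb R^m$. The rank assumption gives $\rho>0$, and
$$\langle P^k,v\Phi_0\rangle=0\quad(k\in\mathcal I_{\rm I}),\qquad\langle P^i,v\Phi_0\rangle=\rho. \tag{7}$$
Since $Q^*$ lies in the span of the type I rows, $\sum_kv_k=\langle Q^*,v\Phi_0\rangle=0$. For $m=3$, the numbers $b_1,b_2,\rho$ are those of [16, Theorem 7].

**Lemma 3.** *Let $\mathcal I_{\rm I}\subset S\subset\mathcal I_{\rm I}\cup\mathcal I_{\rm II}$. For $\Phi$ near $\Phi_0$, the system*
$$D(P^k(\Phi)\|\lambda\Phi)=c\ \ (k\in S),\qquad\lambda_k=0\ \ (k\notin S),\qquad\sum_k\lambda_k=1$$
*has a unique solution $(\lambda^S(\Phi),c^S(\Phi))$ near $(\lambda^*,C)$. The solution is analytic in $\Phi$.*

**Proof:** A vector $(\mu,\dot c)$ in the kernel of the linearized system has $\mu$ supported on $S$, $\sum_k\mu_k=0$, and $\langle P^k,\mu\Phi_0\rangle+\dot c=0$ for $k\in S$. Multiplying by $\mu_k$ and summing gives $\mu\Phi_0=0$. Hence $\mu=0$ and $\dot c=0$, and the implicit function theorem applies. ∎

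Given matrices $X_1,X_2$ with zero row sums, put $X_3=X_1-X_2$. For a function $f$ of the channel and $t>0$, define
$$\mathcal D_tf=f(\Phi_0+tX_3)-f(\Phi_0+tX_1)+f(\Phi_0+tX_2)-f(\Phi_0).$$
This vanishes for affine $f$, so it is $o(t)$ whenever $f$ is differentiable at $\Phi_0$.

**Lemma 4.** *The matrices $X_1,X_2$ can be chosen so that $\mathcal D_t\lambda^*=tv+O(t^2)$ as $t\downarrow0$.*

**Proof:** For $k\in\mathcal I_{\rm II}$ put $h_k=\sum_j(P^k_j-Q_j^*)\log(P^k_j/Q_j^*)$. It is positive because $D(P^k\|Q^*)=C>0$. Let $X_1$ have $k$th row $M(Q^*-P^k)$ for $k\in\mathcal I_{\rm II}\setminus\{i\}$, where $M>0$ is chosen below. Let $X_2$ have $i$th row $(\rho/h_i)(Q^*-P^i)$. All other rows are zero.

Along $X_1$ and $X_2$, only unused rows move, and they move toward $Q^*$. By convexity of the divergence, $\lambda^*$ still satisfies the Kuhn-Tucker condition for small $t>0$.

Along $X_3$, consider $\lambda^S$ with $S=\mathcal I_{\rm I}\cup\{i\}$. The moving rows have probability zero at $t=0$. Hence the derivative $(\mu,\dot c)$ of $(\lambda^S,c^S)$ solves
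$$\langle P^k,\mu\Phi_0\rangle+\dot c=\rho\,\delta_{ki}\quad(k\in S),\qquad\sum_k\mu_k=0.$$
By (7), $(\mu,\dot c)=(v,0)$. Thus $\lambda^S\in\Delta$ for small $t>0$.

For any other type II index $k$, the derivative of its divergence minus $c^S$ is $-Mh_k-\langle P^k,v\Phi_0\rangle$. This is negative for large $M$. The type III inequalities persist by continuity. Therefore $\lambda^*(\Phi_0+tX_3)=\lambda^S=\lambda^*+tv+O(t^2)$. ∎

**Lemma 5.** *For all $3\le m\le n$, some channel in $\mathcal P$ has $m_2=1$. Near such a channel $\Phi_0$, put $\lambda^-=\lambda^{\mathcal I_{\rm I}}$, $\lambda^+=\lambda^{\mathcal I_{\rm I}\cup\{i\}}$ and $\epsilon(\Phi)=\lambda_i^+(\Phi)$. Then $\lambda^*=\lambda^+$ where $\epsilon\ge0$, and $\lambda^*=\lambda^-$ where $\epsilon\le0$. The set $\Sigma=\{\epsilon=0\}$ is an analytic hypersurface on which $i$ has type II.*

**Proof:** Take $m-1$ rows with disjoint supports. Their unique optimal input is uniform. After a small perturbation the rows are positive and independent, and all have type I. Let $Q^*$ and $C$ belong to this smaller channel.

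Along the ray from $Q^*$ through $P^1$, the function $D(\cdot\|Q^*)$ crosses the level $C$ at $P^1$. It therefore crosses that level, at a positive distribution, on a nearby ray that leaves the span of the rows. Appending this distribution as a row gives $m_2=1$.

Near $\Phi_0$, continuity shows that the support of $\lambda^*(\Phi)$ is $\mathcal I_{\rm I}$ or $\mathcal I_{\rm I}\cup\{i\}$. So $\lambda^*$ is $\lambda^-$ or $\lambda^+$. If $\epsilon\ge0$, then $\lambda^+$ satisfies the Kuhn-Tucker condition. If $\epsilon<0$, then $\lambda^+\notin\Delta$. If $\epsilon=0$, the two solutions coincide by Lemma 3. Finally, $\epsilon$ has derivative 1 along $X_3$. ∎

### 5.2 The eigenvalue 1

Let $J(z,\Phi)$ be the Jacobian matrix of $G$ with respect to $z$, acting on row vectors. Put $A=J(z^*,\Phi_0)$, and let $\Pi_0$ be the linear part of $\Pi$.

**Theorem 1.** *For every iteration, there is a vector $\zeta$ with*
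$$\zeta A=\zeta,\qquad\Pi_0\zeta=v.$$
*For simplex type, we can take $\zeta=(v,\dots,v)$. The eigenvalue 1 of $A$ has geometric multiplicity at least $m_2$.*

**Proof:** Apply $\mathcal D_t$ to the first identity in (4). Since $G$ is differentiable and $z^*(\Phi)$ is Lipschitz,
$$\mathcal D_tz^*=(\mathcal D_tz^*)A+o(t).$$
Here the term linear in $\Phi$ has cancelled. The vectors $t^{-1}\mathcal D_tz^*$ are bounded. By Lemma 4, any limit point $\zeta$ has the required properties. The vectors $v$ belonging to different type II indices are linearly independent. ∎

## 6 On convergence speed

### 6.1 Iterations of simplex type

For $z=(z_1,\dots,z_p)\in\Delta^p$, let $x(z)=\min_qz_{q,i}$. This is the least probability that a register gives to the type II symbol.

**Theorem 2.** *Let $G_0,G_1,\dots$ be iterations of simplex type and class $C^{1,\omega}$, with common $p,L,r_0$. There is $K>0$, depending only on $\Phi_0,p,L$, with the following property. Let $z^0\in\Delta^p$ and $z^{N+1}=G_N(z^N,\Phi_0)$, and suppose that $x(z^N)>0$ for infinitely many $N$. Then*
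$$\|z^N-z^*\|\ge\varphi(KN)\quad\text{for infinitely many }N. \tag{8}$$

**Proof:** Let $\zeta=(v,\dots,v)$. For $z\in\Delta^p$ write $x=x(z)$ and $r=\|z-z^*\|$, so that $x\le r$.

We have $v_i=1$, and the other nonzero components of $v$ have type I indices. Hence there is $r_1>0$ such that, for $r\le r_1$ and $0\le s\le x$, the point $z-s\zeta$ lies in $\Delta^p$. Its distance from $z^*$ is at most $(1+\|\zeta\|)r$, which we may assume is less than $r_0$. Suppressing $\Phi_0$, Theorem 1 gives
$$G_N(z)=G_N(z-x\zeta)+x\zeta+\int_0^x\zeta\big(J_N(z-s\zeta)-J_N(z^*)\big)\,ds .$$
The first term on the right has nonnegative components. With $K_1=L\|\zeta\|(1+\|\zeta\|)$, and $r_1$ so small that $K_1\omega(r_1)\le1/2$, we obtain
$$x(G_N(z))\ge x\,(1-K_1\omega(r))\ge x\,e^{-2K_1\omega(r)}. \tag{9}$$

Put $K=4K_1$, and suppose that $\|z^N-z^*\|<\varphi(KN)$ for all $N\ge N_0$. We can increase $N_0\ge1$ so that $\varphi(KN_0)\le r_1$ and $x(z^{N_0})>0$. By (9) and Lemma 2(a),
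$$x(z^{N_0})\,\varphi(KN)^{1/2}\le x(z^N)<\varphi(KN)\qquad(N\ge N_0).$$
This contradicts $\varphi(KN)\to0$. ∎

**Remark 1.** The maps $G_N$ may be selected by any rule, including a discontinuous or random one. For example, the theorem covers (5) with any line search over a bounded range of $\gamma$. For a method that stores its last $p$ iterates, Lemma 2(c) turns (8) into the same bound for $\|\lambda^N-\lambda^*\|$, with a larger $K$. By (3), $C-I(\lambda^N)\ge\kappa^{-1}\varphi(KN)^2$ at those $N$.

**Remark 2.** Some condition on the run is necessary, since a run may start at $z^*$. Inequality (9) shows that the type II symbol cannot be deleted while the run is close to $z^*$.

### 6.2 Iterations with auxiliary variables

In general the iterates may leave the simplex, and $A$ may have Jordan blocks. We then follow the volume of a set of runs instead of the probability of one symbol.

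**Theorem 3.** *For every iteration of class $C^{1,\omega}$, there are a neighborhood $U$ of $z^*$ and $K>0$ with the following property. Outside a Lebesgue null set of initial states, every run at $\Phi_0$ that stays in $U$ and converges to $z^*$ satisfies*

(a) *$\|z^N-z^*\|\ge\varphi(KN)$ for infinitely many $N$,*

(b) *$N^{-1}\log\|\lambda^N-\lambda^*\|\to0$.*

*If $\det J(z,\Phi_0)\ne0$ for almost every $z\in W$, the condition that the run stays in $U$ can be dropped.*

**Proof:** See Appendix A. ∎

Part (a) concerns the whole state. Part (b) says that the output does not converge exponentially. Example 2 will show that (b) cannot be replaced by a power law.

### 6.3 Linearly stable iterations

We call an iteration *linearly stable* if the powers of $A$ are bounded. In this case the bounds hold for all large $N$. For Hölder moduli, we can also remove the exceptional runs by taking the worst case over nearby channels.

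**Theorem 4.** *Consider a linearly stable iteration of class $C^{1,\omega}$.*

(a) *There is $K>0$ such that every run at $\Phi_0$ converging to $z^*$ either converges exponentially or satisfies $\|z^N-z^*\|\ge\varphi(KN)$ for all large $N$.*

(b) *Let the class be $C^{1,\alpha}$, $0<\alpha\le1$. Let the initial state $z^0(\Phi)$ be differentiable at $\Phi_0$, and let its run at $\Phi_0$ converge to $z^*$. Then, for every neighborhood $\mathcal V\subset\mathcal U$ of $\Phi_0$,*
$$\liminf_{N\to\infty}\ N^{1/\alpha}\sup_{\Phi\in\mathcal V}\|z^N(\Phi)-z^*(\Phi)\|>0,$$
*where the supremum is over the channels for which $z^N(\Phi)$ is defined.*

**Proof:** See Appendix B. ∎

By Lemma 2(c), an exponentially convergent run cannot satisfy (8). So for a fixed linearly stable map, "infinitely many" becomes "all large" in Theorems 2 and 3(a). Part (b) covers the uniform initial distribution and every smooth warm start.

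### 6.4 Channels without a type II index

Let $\theta_{\max}(\Phi)$ be the spectral radius of $J(z^*(\Phi),\Phi)$.

**Theorem 5.** *Consider an iteration of class $C^{1,\omega}$.*

(a) *There is $K>0$ such that $\theta_{\max}(\Phi)\ge1-K\omega(\|\Phi-\Phi_0\|)$ for $\Phi$ near $\Phi_0$.*

(b) *Let $m_2=1$, and let $\Phi\in\mathcal U$ be random, with a density bounded away from zero near $\Phi_0$. There are $K,c>0$ such that, for all small $\delta>0$,*
$$\Pr\{\theta_{\max}(\Phi)\ge1-K\omega(\delta)\}\ge c\,\delta .$$
*In particular, for class $C^{1,1}$ the relaxation time $1/\max(1-\theta_{\max},0)$ has infinite expectation.*

**Proof:** (a) Let $k$ be the number of eigenvalues of $A$ of modulus at least 1, counted with multiplicity. Theorem 1 gives $k\ge1$. Choose a circle $|\theta|=\beta<1$ that encloses the other eigenvalues.

A matrix near $A$ has exactly $k$ eigenvalues outside this circle. By the contour integral formula, their product $\pi$ is an analytic function of the matrix, and hence is locally Lipschitz. At $A$ we have $|\pi|\ge1$. Since $z^*(\Phi)$ is Lipschitz,
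$$\theta_{\max}(\Phi)^k\ge|\pi|\ge1-K\omega(\|\Phi-\Phi_0\|),$$
and (a) follows.

(b) Theorem 1 applies at every point of the hypersurface $\Sigma$ of Lemma 5. In a small relatively open piece of $\Sigma$ around $\Phi_0$, choose $\Phi_1$ at which $k$ is smallest. Define the circle and $\pi$ at $\Phi_1$.

By minimality, at all points of $\Sigma$ near $\Phi_1$ the $k$ eigenvalues outside the circle have modulus at least 1. Thus $|\pi|\ge1$ there. Comparing $\Phi$ with its nearest point of $\Sigma$ gives $\theta_{\max}(\Phi)\ge1-K\omega(\operatorname{dist}(\Phi,\Sigma))$ near $\Phi_1$. The channels near $\Phi_1$ within distance $\delta$ of $\Sigma$ have probability at least $c\delta$. For $\omega(t)=t$, the tail of the relaxation time is therefore bounded below by a multiple of $1/t$. ∎

## 7 Iterations that attain the bound

### 7.1 Construction for an arbitrary modulus

Choose a $C^2$ function $w$ on $(0,\infty)$ with
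$$\omega/2\le w\le\omega,\qquad t|w'(t)|+t^2|w''(t)|\le K\omega(t), \tag{10}$$
and put $w(0)=0$. For the Hölder modulus, take $w(t)=(t^2/(1+t^2))^{\alpha/2}$. In general, take $w(t)=\int\omega(ts)\chi(s)\,ds$, where $\chi$ is a smooth probability density supported in $[1/2,1]$. To check the derivative bounds, substitute $y=ts$ and differentiate under the integral.

For $\lambda\in\Delta$ and $Q=\lambda\Phi$, define
$$g_k=D(P^k\|Q)-I(\lambda),\qquad R_k=\sqrt{\lambda_k^2+g_k^2},\qquad T=\sum_{k,j}\frac{(P^k_j)^2}{Q_j},$$
$$u_k=\frac{w(R_k)}{4T}\,(R_k+g_k-\lambda_k),\qquad G_\omega(\lambda,\Phi)=\frac{\lambda+u}{1+\sum_ku_k}. \tag{11}$$
The factor $R_k+g_k-\lambda_k$ is the Fischer-Burmeister function [7], which has a corner at the origin. The weight $w$ smooths this corner by the prescribed amount. Apart from $m$ evaluations of $w$, one step costs $O(mn)$ operations, as for the Arimoto algorithm.

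**Theorem 6.** *The map $G_\omega$ is an iteration of simplex type and class $C^{1,\omega}$ at every channel of $\mathcal P$. It preserves positivity of the components and never decreases $I$. There are $c>0$ and $N_0$, uniform on compact subsets of $\mathcal P$, such that for every $\lambda^0\in\Delta$,*
$$\|\lambda^N-\lambda^*\|\le\varphi(cN),\qquad C-I(\lambda^N)\le\varphi(cN)^2\qquad(N\ge N_0).$$
*If $\Phi$ has no type II index, the convergence is exponential. The same statements hold for $G_\omega\circ F$. If $w$ is replaced by the constant 1, the map is locally Lipschitz and converges exponentially on every channel of $\mathcal P$.*

**Proof:** *Step 1: the map is well defined.* Put $f_k=R_k+g_k-\lambda_k$ and $s_k=\sqrt{g_k\max(g_k,-\lambda_k)}\le R_k$. If $g_k\ge0$, then $g_k\le f_k\le2g_k$. If $g_k<0$, then
$$-f_k=\frac{2\lambda_k|g_k|}{\lambda_k+|g_k|+R_k}$$
lies between $\frac12\min(\lambda_k,|g_k|)$ and $\min(\lambda_k,|g_k|)$. In both cases,
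$$f_k\ge-\lambda_k,\qquad|f_k|\le2|g_k|,\qquad g_kf_k\ge s_k^2/2. \tag{12}$$
We have $T\ge1$ and $T\ge\sum_kD(P^k\|Q)\ge\sum_k\max(g_k,0)$. Hence $\lambda_k+u_k\ge\frac34\lambda_k$, and $S=1+\sum_ku_k$ lies in $[3/4,3/2]$. At $\lambda^*$, the Kuhn-Tucker condition gives $f_k=0$ for all $k$, so $\lambda^*$ is fixed.

*Step 2: regularity.* Let $\psi(a,g)=w(R)(R+g-a)$, with $R=\sqrt{a^2+g^2}$. By (10) and homogeneity,
$$\|D\psi\|\le K'\omega(R),\qquad\|D^2\psi\|\le K'\omega(R)/R$$
away from the origin. Also $D\psi(0)=0$.

Consider two points at distance $\delta$. If one is within $2\delta$ of the origin, the first bound shows that the values of $D\psi$ differ by at most $5K'\omega(\delta)$. Otherwise the segment between them has $R\ge\delta$. Since $\omega(R)/R$ is nonincreasing, the second bound gives a difference of at most $K'\omega(\delta)$.

Thus $\psi$ has class $C^{1,\omega}$. All other operations in (11) are analytic in $(\lambda,\Phi)$ near $\Delta\times\mathcal P$.

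*Step 3: increase of the mutual information.* Let $\lambda'=G_\omega(\lambda,\Phi)$ and $y=u\Phi$. Applying (2) to $\lambda'$ and $Q$, and using $\sum_k\lambda_kg_k=0$, we get
$$S\,\big(I(\lambda')-I(\lambda)\big)=\sum_kg_ku_k-\sum_j(Q_j+y_j)\log\Big(1+\frac{y_j}{Q_j}\Big)+S\log S.$$
Use $\log(1+t)\le t$ and $\sum_jy_j=S-1\le S\log S$. The right side is then at least
$$\sum_kg_ku_k-\sum_j y_j^2/Q_j\ge\sum_kg_ku_k-T\|u\|^2,$$
by the Cauchy-Schwarz inequality. By (12), $Tu_k^2\le g_ku_k/2$. Therefore
$$I(\lambda')-I(\lambda)\ge\frac13\sum_kg_ku_k\ge\frac1{24T}\sum_kw(R_k)s_k^2. \tag{13}$$

*Step 4: the rate.* Put $\Gamma=C-I(\lambda)$, $s=\max_ks_k$, and $\delta=\sqrt{\kappa\Gamma}$. By (3), $\|\lambda-\lambda^*\|\le\delta$ and $\Gamma\le\sum_kg_k(\lambda_k^*-\lambda_k)$.

The $k$th term of this sum is at most $s_k|\lambda_k^*-\lambda_k|$ if $g_k\ge-\lambda_k$. Otherwise it is at most $\lambda_k|g_k|=s_k^2$. Hence
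$$\Gamma\le ms^2+s\sqrt{m\kappa\Gamma}\le m(1+\kappa/2)s^2+\Gamma/2.$$
It follows that $s\ge c_1\delta$, where $c_1=(m\kappa(2+\kappa))^{-1/2}\le1$.

Let $\bar T=\max_\Delta T$, and let $\delta'$ correspond to $\lambda'$. By (10) and (13),
$$\delta^2-\delta'^2\ge\frac{\kappa c_1^3}{48\bar T}\,\delta^2\omega(\delta).$$
Thus $\delta'\le\delta(1-c_2\omega(\delta))$, with $c_2=\kappa c_1^3/(96\bar T)$. Lemma 2(b) gives
$$\Omega(\delta_N)\ge c_2N+\Omega\big(\sqrt{\kappa\log m}\big).$$
This proves the two bounds with $c=c_2/2$. The constants depend only on $m$, $\omega$ and bounds for $\kappa$ and $\bar T$.

If there is no type II index, every $R_k$ is positive at $\lambda^*$. The weights $w(R_k)$ are then eventually bounded below, and the same calculation gives $\delta'\le(1-c_3)\delta$ with $c_3>0$. For $w=1$ this holds at every step and for every channel. Finally, $F$ is analytic, preserves positivity, and does not increase $\delta$ by (6), so it can be inserted before each step. ∎

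### 7.2 Optimality of the Arimoto algorithm

For $\omega(t)=t$, the bound is also attained by an analytic map. The upper bound below follows from Arimoto's telescoping argument [2]. We include it because [14]–[16] treat $m=3$ or a truncated recurrence.

**Corollary 1.** *Let $\Phi\in\mathcal P$ have a type II index. Every run of the Arimoto algorithm from the interior of $\Delta$ satisfies $c/N\le\|\lambda^N-\lambda^*\|\le K/N$ for large $N$. No $C^{1,1}$ iteration of simplex type with one register has a run with $\lambda_i^N>0$ for all $N$ and error $o(1/N)$.*

**Proof:** Let $V_N=D(\lambda^*\|\lambda^N)$. By (2) and (6),
$$V_N-V_{N+1}=C+D(Q^*\|\lambda^N\Phi)-\log Z(\lambda^N)\ge\kappa^{-1}\|\lambda^N-\lambda^*\|^2+C-I(\lambda^{N+1}).$$
Near $\lambda^*$ we have $V_N=O(\|\lambda^N-\lambda^*\|)$. Hence $V_{N+1}\le V_N-cV_N^2$ for large $N$, and $V_N=O(1/N)$. Summing from $N$ to $2N-1$ gives $N(C-I(\lambda^{2N}))\le V_N$. Monotonicity of $I$ and (3) now give the upper bound.

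By [16, Theorems 2–4], the eigenvalues of the Jacobian matrix of $F$ lie in $[0,1]$, and the eigenvalue 1 has algebraic multiplicity $m_2$. By Theorem 1 it has $m_2$ independent eigenvectors, so $F$ is linearly stable. The lower bounds follow from Theorems 2 and 4(a). ∎

## 8 Examples

**Example 1** (a "right triangle" in the sense of [16]). Let
$$\Phi_0=\frac16\begin{pmatrix}3&1&2\\1&3&2\\2&1&3\end{pmatrix}.$$
The rows have equal entropy, and $(P^1+P^2)/2$ is uniform. Thus $\lambda^*=(1/2,1/2,0)$ and the index 3 has type II. We find
$$v=(-3/4,-1/4,1),\qquad v\Phi_0=(-1/12,-1/12,1/6),\qquad\rho=1/8.$$

Consider any iteration of simplex type with one register. By Theorem 1, $v$ is an eigenvector with eigenvalue 1. The third component of $G$ is nonnegative and vanishes at $\lambda^*$, so $(1,-1,0)$ is also an eigenvector. Its eigenvalue is the only number in the Jacobian matrix that the designer can choose.

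For $F^\gamma$ this eigenvalue is $1-\gamma/6$. The choice $\gamma=6$ makes it zero, but by Theorem 2 the error of an interior run is still not $o(1/N)$. In contrast, (11) with $\alpha=1/2$ has error $O(1/N^2)$, and (11) with $w=1$ converges exponentially.

**Example 2** (a slow auxiliary variable). Let $m_2=1$, and use the notation of Lemma 5. Let $\chi$ be a smooth function equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Put $a(s)=e^{-1/s^2}$, and fix an integer $k\ge2$. For $0<|s|<1/2$ define
$$\lambda'=\lambda+a(s)\big[\lambda^-+\chi(\epsilon/s^2)(\lambda^+-\lambda^-)-\lambda\big],\qquad s'=s-s^3a(s)^k,$$
and let the map be the identity at $s=0$. The derivatives of $\chi(\epsilon/s^2)$ grow only polynomially in $1/|s|$. Hence this is a $C^\infty$ iteration with $z^*=(\lambda^*,0)$.

We have $a(s')^{-k}=a(s)^{-k}+2k+o(1)$ as $s\to0$. So $a(s^N)\sim(2kN)^{-1/k}$ whenever $s^0\ne0$. For each channel near $\Phi_0$, the bracket equals $\lambda^*(\Phi)-\lambda^N$ for large $N$. The output error is therefore $O(\exp(-cN^{1-1/k}))$, while $|s^N|$ has order $(\log N)^{-1/2}$.

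Thus an auxiliary variable can bring the output close to exponential convergence. Theorem 3(b) shows that it cannot reach it, apart from a null set of runs. This example uses the functions $\lambda^\pm$ and is not meant as a practical algorithm.

## 9 Conclusion

We have shown that, for positive channel matrices of full row rank, the eigenvalue 1 at a type II index is shared by all iterations that are differentiable in the state and the channel and satisfy (4). For iterations of simplex type and runs that keep the type II symbol, the best convergence speed is given by (1), and (11) attains it. Among these iterations, those of class $C^{1,1}$ cannot improve on the order of the Arimoto algorithm.

The lower bounds also indicate where to look for a faster method. They do not apply to nonsmooth operations, such as a projection or the maximum in Algorithm II of [18], or to unbounded step sizes. A slowly converging auxiliary variable can also make the output faster. We have not treated channels with zero entries or linearly dependent rows.

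## Appendix A. Proof of Theorem 3

**Invariant cone.** Fix the channel $\Phi_0$ and translate so that $z^*=0$. Then $\ell(z)=(\Pi z)_i$ is linear, and $\ell(\zeta)=1$.

Split $\mathbb R^d=E\oplus E_s$ into the $A$-invariant subspaces for the eigenvalues of modulus $\ge1$ and $<1$. We have $\zeta\in E$, so $k=\dim E\ge1$. Choose $0<\beta<\tau\le1$ and norms on the two subspaces with
$$|xA|\ge\tau|x|\quad(x\in E),\qquad|yA|\le\beta|y|\quad(y\in E_s).$$
After multiplying the second norm by a constant, we also have
$$|\ell(y)|\le\frac{|y|}{2|\zeta|}\qquad(y\in E_s). \tag{14}$$
Put $|x+y|=\max(|x|,|y|)$ and $\eta=(\tau-\beta)/2$. Choose an open ball $U$ about 0 on which, in the associated operator norm,
$$|J(z)-A|\le L'\omega(\|z\|)\le\eta.$$

Let $\mathcal K=\{x+y:|y|\le|x|\}$. Suppose that $z,z'\in U$ and $h=z-z'\in\mathcal K$. Then $G(z)-G(z')=hA+e$ with $|e|\le\eta|h|$. Its $E$-component has norm at least $(\tau-\eta)|h|$. Its $E_s$-component has norm at most $(\beta+\eta)|h|=(\tau-\eta)|h|$. So the difference stays in $\mathcal K$, and it is nonzero if $h\ne0$. The same holds for tangent vectors under $J(z)$.

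**Volume inequality.** Fix $y_0\in E_s$. For $x\in E$, let $z^N$ be the run from $x+y_0$, and let $f_N(x)$ be the $E$-component of $z^N$. Consider the open set of $x$ for which $z^0,\dots,z^N\in U$. By the cone property, $f_N$ is injective on this set and has invertible derivative.

The image of the derivative of $x\mapsto z^N$ is the graph of a linear map $E\to E_s$ of norm at most 1. Hence $Df_{N+1}=Df_N\,M_N$, where $M_N$ differs from $A|_E$ by at most $L'\omega(\|z^N\|)$ in norm. Since $|\det A|_E|\ge1$ and $\eta/\tau\le1/2$,
$$|\det M_N|\ge\big(1-L'\omega(\|z^N\|)/\tau\big)^k\ge e^{-kK_1\omega(\|z^N\|)},\qquad K_1=2L'/\tau.$$

Let $\mathcal S$ be the Borel set of $x$ whose runs stay in $U$ and converge to 0. For measurable $B\subset\mathcal S$, the change of variables formula gives
$$\operatorname{vol}f_N(B)\ge\int_B\exp\Big(-kK_1\sum_{l<N}\omega(\|z^l\|)\Big)\,dx. \tag{15}$$

**Proof of (a).** Put $K=2K_1$ and fix $N_0\ge1$. Let $B$ consist of the $x\in\mathcal S$ with $\|z^N\|<\varphi(KN)$ for all $N\ge N_0$. The set $f_N(B)$ lies in a ball of radius $O(\varphi(KN))$ in $E$. By (15) and Lemma 2(a),
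$$\operatorname{vol}(B)\,e^{-kK_1N_0}\,\varphi(KN)^{k/2}=O\big(\varphi(KN)^k\big).$$
Letting $N\to\infty$ gives $\operatorname{vol}B=0$. Now take the union over $N_0$.

**Proof of (b).** Fix $\delta>0$ and $N_0$. Let $B$ consist of the $x\in\mathcal S$ with
$$kK_1\sum_{l<N}\omega(\|z^l\|)\le\delta N/2\quad\text{for all }N\ge N_0 .$$
As $N_0$ increases, these sets exhaust $\mathcal S$, because $z^l\to0$. Put $B_N=\{x\in B:|\ell(z^N)|\le e^{-\delta N}\}$.

Suppose that $x,x'\in B_N$ and $f_N(x)-f_N(x')=s\zeta$. By the cone property, the two states at time $N$ differ by $s\zeta+y$, with $y\in E_s$ and $|y|\le|s||\zeta|$. By (14), $|\ell(s\zeta+y)|\ge|s|/2$. Therefore $|s|\le4e^{-\delta N}$.

The sets $f_N(B_N)$ are uniformly bounded, and they meet each line parallel to $\zeta$ in a set of diameter $O(e^{-\delta N})$. So their volume is $O(e^{-\delta N})$, and (15) gives $\operatorname{vol}B_N=O(e^{-\delta N/2})$.

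By the Borel-Cantelli lemma, almost every $x\in B$ belongs to only finitely many $B_N$. Let $N_0\to\infty$, and let $\delta\to0$ along a sequence. Since $|\ell(z^N)|\le\|\lambda^N-\lambda^*\|\to0$, this proves (b) for almost every $x\in\mathcal S$.

Fubini's theorem in $y_0$ gives (a) and (b) for almost every initial state as claimed. If $\det J\ne0$ almost everywhere, the inverse function theorem shows that preimages of null sets under $G$ are null. Every convergent run eventually stays in $U$, and (a) and (b) for a tail of the run imply them for the run. This proves the last statement. ∎

## Appendix B. Proof of Theorem 4

**Proof of (a).** We use the notation of Appendix A. Since the powers of $A$ are bounded, $A|_E$ is diagonalizable over $\mathbb C$ with eigenvalues of modulus 1. We can therefore choose the norm on $E$ so that $A|_E$ is an isometry, and take $\tau=1$.

Consider a tail of the run that lies in $U$. We may assume that it never reaches 0. If it never meets $\mathcal K$, then $|z^{N+1}|$ is the norm of the $E_s$-component. Hence $|z^{N+1}|\le(\beta+\eta)|z^N|$, and the convergence is exponential.

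Otherwise, comparison with the fixed point 0 shows that the run stays in $\mathcal K$ from some time on. There
$$|z^{N+1}|\ge|z^N|\big(1-L''\omega(|z^N|)\big)$$
for a constant $L''$. By Lemma 2(b), $\Omega(|z^N|)\le4L''N+O(1)$. Lemma 2(c) converts this into the stated bound in the Euclidean norm.

**Proof of (b).** By (a), we may assume that $r_N=\|z^N(\Phi_0)-z^*\|$ decreases exponentially. In the norm $|\cdot|$ chosen above, $|A|\le1$. Let $B_0$ be the derivative of $G$ with respect to $\Phi$ at $(z^*,\Phi_0)$. For two points within a small distance $R$ of $(z^*,\Phi_0)$,
$$G(z,\Phi)-G(z',\Phi')=(z-z')A+(\Phi-\Phi')B_0+O\big(R^\alpha(\|z-z'\|+\|\Phi-\Phi'\|)\big). \tag{16}$$

Let $\Phi$ be one of the three channels $\Phi_0+tX_q$ of Lemma 4, and put
$$h^N=\big(z^N(\Phi)-z^*(\Phi)\big)-\big(z^N(\Phi_0)-z^*(\Phi_0)\big),\qquad \varepsilon_N=|h^N|+t.$$
Apply (16) to the two runs and to the two fixed points, and subtract. Since $z^*(\Phi)$ is Lipschitz, there are $r_1,K>0$ such that
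$$|h^{N+1}-h^NA|\le K\varepsilon_N(r_N^\alpha+\varepsilon_N^\alpha) \tag{17}$$
whenever $r_N,\varepsilon_N\le r_1$.

Fix $N_0$ such that $r_N\le r_1$ for $N\ge N_0$. For each fixed $N$, the map $\Phi\mapsto z^N(\Phi)$ is defined near $\Phi_0$ and differentiable at $\Phi_0$. Hence $\varepsilon_{N_0}\le K_0t$ for small $t$. Put
$$K_2=K_0\exp\Big(1+K\sum_lr_l^\alpha\Big),\qquad c=1/(KK_2^\alpha).$$
By (17), $\varepsilon_{N+1}\le\varepsilon_N(1+Kr_N^\alpha+K\varepsilon_N^\alpha)$. Induction then shows that, for small $t$, the runs are defined and
$$\varepsilon_N\le K_2t\qquad(N_0\le N\le ct^{-\alpha}).$$

In this range, apply (16) to the runs for the three channels and combine the results with the signs of $\mathcal D_t$. The terms with $B_0$ cancel, leaving
$$\mathcal D_tz^{N+1}=(\mathcal D_tz^N)A+O\big(t(r_N^\alpha+t^\alpha)\big).$$
For each fixed $N_1\ge N_0$, differentiability gives $\mathcal D_tz^{N_1}=o(t)$. Since $|A|\le1$,
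$$\|\mathcal D_t\lambda^N\|\le o(t)+K_3t\Big(\sum_{l\ge N_1}r_l^\alpha+Nt^\alpha\Big)\qquad(N_1\le N\le ct^{-\alpha}),$$
where $K_3$ does not depend on $N_1$, and the term $o(t)$ does not depend on $N$.

Choose $N_1$ large, and then put $t=c'N^{-1/\alpha}$ with $c'>0$ small. For large $N$, the right side is at most $t\|v\|/2$. On the other hand, Lemma 4 gives $\|\mathcal D_t\lambda^*\|\ge3t\|v\|/4$. Hence one of the four channels appearing in $\mathcal D_t$ satisfies
$$\|\lambda^N(\Phi)-\lambda^*(\Phi)\|\ge t\|v\|/16.$$
These channels lie in $\mathcal V$ for large $N$. Since $\Pi$ is affine, (b) follows. ∎
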